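\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\RE}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The General Barrier Condition by an Integrating Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier certificate proves a system safe by being nonpositive on the
reachable states and positive on the unsafe ones. Dai, Gan, Xia and Zhan
showed that such certificates can be obtained from an inequality
$\Lie_\fb\varphi\le\psi(\varphi)$ between analytic functions, provided
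that solutions of $\dot\theta=\psi(\theta)$ which start nonpositive stay
so. Their proof, like the later ones based on the comparison principle,
compares $\varphi$ along a trajectory with a solution $\theta$. In this
paper we prove their theorem by differentiating a single product. No
comparison theorem, crossing time or Lipschitz estimate is involved, and
it suffices that $\varphi$ be $C^1$ and that $\psi$ be continuous, and
differentiable at $0$. Under the same assumptions, the computation also
gives their theorems on combined certificates and hybrid systems. A
separate short argument treats a merely continuous $\psi$, when the
proviso is imposed on every solution.
\end{abstract}

\noindent\textbf{Keywords:} barrier certificate, safety verification,
hybrid system, differential inequality, integrating factor

\section{Introduction}

When software controls a physical device, the resulting system evolves
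both by discrete jumps and according to differential equations. The
reachable set of such a hybrid system (HS) can seldom be computed, so
safety is usually proved by exhibiting an invariant. A barrier
certificate is a function $\varphi$ for which the invariance of
$\varphi\le0$ follows from an inequality on the Lie derivative
$\Lie_\fb\varphi$. Each such condition needs a soundness proof, on which
every verification using the condition depends.

Several conditions are in use. In \cite{PJ04}, Prajna and Jadbabaie
considered $\Lie_\fb\varphi\le0$. In \cite{Kong13}, Kong et al.\ allowed
$\Lie_\fb\varphi\le\gamma\varphi$ with a constant $\gamma$. In
\cite{DGXZ}, Dai et al.\ introduced the \emph{General Barrier Condition}
(\textbf{GBC}) $\Lie_\fb\varphi\le\psi(\varphi)$, whose soundness is
their main theorem. They prove it by taking the infimum of the times at
which $\varphi(\xx(t))$ exceeds a solution of $\dot\theta=\psi(\theta)$,
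and distinguishing cases according to the Taylor coefficients of the two
functions at that time.

Later work explains such conditions by the classical comparison principle
\cite[\S9]{Walter}. In \cite{SGTP18}, Sogokon et al.\ showed that most
earlier notions of barrier certificate are instances of comparison
systems. In \cite{KAC}, Konda et al.\ proved soundness for continuous
$\psi$ by means of extremal solutions, and showed that $\psi(0)\le0$
suffices when $\psi$ is locally Lipschitz. Recently, Panja and Platzer
\cite{PP26} developed the locally Lipschitz comparison principle within
differential dynamic logic. Comparison gives the simplest earlier proof of
\textbf{GBC} that we know, but most of its work lies in the comparison
theorem itself.

In this paper we show that this work can be avoided. Write
$\psi(s)=\psi(0)+s\,h(s)$. The hypothesis on $\psi$ forces $\psi(0)\le0$,
and so \textbf{GBC} implies
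\[
  \Lie_\fb\varphi\le h(\varphi)\,\varphi .
\]
Along a fixed trajectory $h(\varphi)$ is just a continuous function of
time. The inequality is then linear, and an integrating factor settles it.

Both tools are old. The factorization is the simplest case of Hadamard's
lemma, a standard way to linearize differential equations and
inequalities. The integrating factor is that of Gr\"onwall's lemma. With a
constant rate it underlies the condition of \cite{Kong13}, and with a
state-dependent rate it is the ``differential ghost'' by which Platzer and
Tan \cite{PT20} prove their rule for Darboux inequalities. That rule and
\cite[Corollary~1]{KAC} are the closest earlier results. Our contribution
is the observation that linearizing at the constant $0$ proves
\textbf{GBC} in full, with no solution left to compare against.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} gives the
proof, compares it with the earlier ones, and applies it to combined
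certificates and HSs. Section~\ref{sec:cont}, which is not needed for the
results of \cite{DGXZ}, deals with merely continuous $\psi$.
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\FF$ be the set of continuous functions $\RR\to\RR$ that are
differentiable at $0$. It contains all analytic functions on $\RR$.
Derivatives at the endpoints of an interval are one-sided. Results of
\cite{DGXZ} and \cite{KAC} are numbered as in the arXiv versions.

\subsection{Basic notions}

A continuous dynamical system (CDS) $\DD$ consists of an equation
$\dot\xx=\fb(\xx)$ with $\fb:\RR^n\to\RR^n$ continuous, a domain
$D\subseteq\RR^n$ and an initial set $\Xi_0\subseteq\RR^n$. A
\emph{trajectory} is a solution $\xx:[0,T]\to D$ with $T>0$ and
$\xx(0)\in\Xi_0$. The reachable set $\RE_\DD$ consists of $\Xi_0$ and the
endpoints of all trajectories. For $\varphi\in C^1(\RR^n)$ put
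$\Lie_\fb\varphi=\nabla\varphi\cdot\fb$, so that
$\frac{d}{dt}\varphi(\xx(t))=\Lie_\fb\varphi(\xx(t))$ along any solution.

An HS $\hh$ has a finite set $Q$ of modes, each carrying a CDS
$(\fb_q,D_q,\Xi_q)$, and a set $E\subseteq Q\times Q$ of transitions, each
with a guard $G_e\subseteq\RR^n$ and a reset map $R_e:\RR^n\to\RR^n$. Its
reachable set $\RE_\hh$ consists of the states obtained from some
$(q,\xx)$ with $\xx\in\Xi_q$ in finitely many steps. A step in mode $q$
either follows a solution of $\dot\xx=\fb_q(\xx)$ inside $D_q$, or jumps
from $(q,\xx)$ to $(q',R_e(\xx))$, where $e=(q,q')\in E$ and $\xx\in G_e$.

\subsection{Barrier certificates}

Given a CDS and an unsafe set $S^u$, the pair $(\varphi,\psi)$ satisfies
\textbf{GBC} if
\begin{align}
 &\forall\xx\in\Xi_0.\ \ \varphi(\xx)\le0, \label{c1}\\
 &\forall\xx\in D.\ \ \Lie_\fb\varphi(\xx)\le\psi(\varphi(\xx)),\label{c2}\\
 &\forall\xx\in S^u.\ \ \varphi(\xx)>0, \label{c3}\\
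 &\text{every solution of $\dot\theta=\psi(\theta)$ with $\theta(0)\le0$
   stays nonpositive for $t>0$, as long as it exists.}\label{c4}
\end{align}
In \cite{DGXZ} the unknown in \eqref{c4} is written $\theta(\xx(t))$ and
its time derivative $\Lie_\fb\theta$. We use the scalar notation of their
Lemma~1.

\section{Revisiting the Soundness Proofs}\label{sec:main}

\subsection{The general barrier condition for CDSs}

The following is \cite[Theorem~1]{DGXZ}, where $\fb$, $\varphi$ and $\psi$
are assumed analytic.

\begin{theorem}[\textbf{GBC}]\label{thm:main}
If $\varphi\in C^1(\RR^n)$ and $\psi\in\FF$ satisfy
\eqref{c1}--\eqref{c4}, then $\RE_\DD\cap S^u=\emptyset$.
\end{theorem}

\begin{proof}
We have $\psi(0)\le0$, since otherwise the solution of
$\dot\theta=\psi(\theta)$ starting at $0$ (the local inverse of
$s\mapsto\int_0^s dr/\psi(r)$) would become positive, against \eqref{c4}.
Write $\psi(s)=\psi(0)+s\,h(s)$ with $h(0)=\psi'(0)$, so that $h$ is
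continuous.

For a trajectory $\xx:[0,T]\to D$, put $u(t)=\varphi(\xx(t))$ and
$w(t)=\exp\bigl(-\int_0^t h(u(\tau))\,d\tau\bigr)>0$. By \eqref{c2},
\begin{equation}\label{key}
  \frac{d}{dt}(wu)=w\,\bigl(\dot u-u\,h(u)\bigr)
  \le w\,\bigl(\psi(u)-u\,h(u)\bigr)=w\,\psi(0)\le0 .
\end{equation}
Hence $w(T)u(T)\le u(0)\le0$ by \eqref{c1}. Thus $\varphi\le0$ on
$\RE_\DD$, whereas $\varphi>0$ on $S^u$ by \eqref{c3}.
\end{proof}

\begin{remark}[What has been removed]
Written out, the usual proof by comparison for a locally Lipschitz $\psi$
has four steps:
\begin{enumerate}
\item[i)] construct the solution $\theta$ with $\theta(0)=u(0)$;
\item[ii)] suppose that $u>\theta$ at some time, and go back to the last
 earlier time at which $u=\theta$;
\item[iii)] choose a Lipschitz constant on a compact set containing the
 values of both functions, and apply Gr\"onwall's argument to $u-\theta$
 between these two times;
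\item[iv)] show by continuation that $\theta$ exists on all of $[0,T]$.
 This is not implied by \eqref{c4} alone, as $\psi(s)=-s^2$ shows.
\end{enumerate}
The proof above retains only the product rule behind Gr\"onwall's
argument. Even if one compares $u$ with the constant $0$, a Lipschitz
estimate gives $\psi(s)\le Ks$ only for bounded $s\ge0$, so one still has
to localize as in ii) and iii). In contrast, $\psi(s)\le s\,h(s)$ holds
for all real $s$. This is why \eqref{key} is valid on the whole
trajectory, whatever the sign of $u$.
\end{remark}

The computation \eqref{key} uses nothing about $u$ except its
differential inequality. It therefore proves the following, for any
$\psi\in\FF$ with $\psi(0)\le0$ and any differentiable $u:[0,T]\to\RR$:
\begin{equation}\label{scalar}
  u(0)\le0\ \text{ and }\ \dot u\le\psi(u)\text{ on }[0,T]
  \quad\Longrightarrow\quad u\le0\text{ on }[0,T].
\end{equation}

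\begin{corollary}\label{cor}
A function $\psi\in\FF$ satisfies \eqref{c4} if and only if
$\psi(0)\le0$.
\end{corollary}

\begin{proof}
Necessity is the first sentence of the proof of Theorem~\ref{thm:main}.
For sufficiency, take $u=\theta$ in \eqref{scalar}.
\end{proof}

For locally Lipschitz $\psi$ this criterion is in \cite{KAC}. It shows
that $\psi(s)=\alpha s+\beta s^2$ satisfies \eqref{c4} for all real
$\alpha$ and $\beta$. The case $\alpha<0$ is \cite[Lemma~1]{DGXZ}.

\begin{remark}
One might read \eqref{c4} more narrowly, as a hypothesis only on the
initial values $a=\varphi(\xx(0))$ that actually occur. For analytic
$\psi$ the proof covers this reading too. There is a $c\in[a,0]$ with
$\psi(c)\le0$. Otherwise $\psi>0$ on $[a,\varepsilon]$ for some
$\varepsilon>0$, and the inverse of $s\mapsto\int_a^s dr/\psi(r)$ is a
solution going from $a$ to $\varepsilon$. Now \eqref{scalar}, applied to
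$u-c$ and $\psi(\cdot+c)$, gives $u\le c\le0$.
\end{remark}

\begin{example}
In \cite[Example~1]{DGXZ} the system is $\dot x_1=x_1^2-2x_1+x_2$,
$\dot x_2=x_1+x_2^2-2x_2$. With $r=\sqrt{x_1^2+x_2^2}$, the initial set is
$r\le0.1$, the unsafe set is $r\ge0.5$, and the certificate is
$\varphi=r^2-0.04$ with $\psi(s)=-s+2s^2$. Indeed
$\Lie_\fb\varphi\le2r^3-2r^2$, so
\[
 \psi(\varphi)-\Lie_\fb\varphi\ge
 2r^2\bigl(r-\tfrac12\bigr)^2+0.34\,r^2+0.0432>0 .
\]
Here $h(s)=2s-1$, and \eqref{key} says that
$(r(t)^2-0.04)\exp\int_0^t(1.08-2r(\tau)^2)\,d\tau$ never increases.
\end{example}

\subsection{Combined barrier certificates}

The next statement contains \cite[Theorem~2]{DGXZ}, where the functions
are analytic and $\delta$ is a sum of squares.

\begin{theorem}\label{thm:comb}
Let $\chi,\varphi\in C^1(\RR^n)$, let $\psi_1,\psi_2\in\FF$ satisfy
\eqref{c4}, and let $\delta:D\to[0,\infty)$. Suppose that
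$\chi,\varphi\le0$ on $\Xi_0$, that $\varphi>0$ on $S^u$, and that
\[
  \Lie_\fb\chi\le\psi_1(\chi),\qquad
  \Lie_\fb\varphi\le\psi_2(\varphi)+\delta\chi\qquad\text{on }D .
\]
Then $\RE_\DD\cap S^u=\emptyset$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor}, \eqref{scalar} applies to $\psi_1$ and $\psi_2$.
Consider any solution in $D$ that starts at a point where
$\chi,\varphi\le0$. By \eqref{scalar}, $\chi\le0$ along it. Hence
$\Lie_\fb\varphi\le\psi_2(\varphi)$ along it, and \eqref{scalar} gives
$\varphi\le0$ as well. In particular $\varphi\le0$ on $\RE_\DD$.
\end{proof}

\subsection{The general barrier condition for HSs}

\begin{theorem}\label{thm:hs}
Let $\hh$ be an HS with unsafe set $S^u=\bigcup_q\{q\}\times S^u_q$.
Suppose that for each mode $q$ the functions
$\chi_q,\varphi_q,\psi_{q,1},\psi_{q,2},\delta_q$ satisfy the hypotheses
of Theorem~\ref{thm:comb} for $(\fb_q,D_q,\Xi_q)$ and $S^u_q$. Suppose
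also that for each $e=(q,q')\in E$ there are $c_e,c'_e\ge0$ with
\[
 \forall\xx\in G_e.\quad
 \varphi_{q'}(R_e(\xx))\le c_e\,\varphi_q(\xx)
 \quad\text{and}\quad
 \chi_{q'}(R_e(\xx))\le c'_e\,\chi_q(\xx).
\]
Then $\RE_\hh\cap S^u=\emptyset$.
\end{theorem}

\begin{proof}
The property ``$\chi_q(\xx)\le0$ and $\varphi_q(\xx)\le0$'' holds at every
initial state $(q,\xx)$. Continuous steps preserve it by the proof of
Theorem~\ref{thm:comb}, and jumps preserve it by the displayed
inequalities. So it holds on $\RE_\hh$, and it fails at every point of
$S^u$.
\end{proof}

This contains \cite[Theorem~4]{DGXZ}, whose two further jump conditions,
relating $\chi$ to $\varphi$, are not needed. Setting $\chi_q$,
$\psi_{q,1}$ and $\delta_q$ to zero gives \cite[Theorem~3]{DGXZ}.

\section{Merely Continuous Comparison Functions}\label{sec:cont}

Corollary~\ref{cor} fails for general continuous functions:
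$\psi(s)=3|s|^{2/3}$ vanishes at $0$, yet admits the solution
$\theta=t^3$ (cf.\ \cite[Example~1]{KAC}). Theorem~\ref{thm:main}
nevertheless remains true. Up to a change of sign, this is the content of
\cite[Theorem~1]{KAC}, proved there by approximating an extremal solution
with solutions of perturbed equations. It too can be proved without a
comparison theorem. We use the integral of $1/\psi$, which goes back to
Osgood \cite{Osgood}. The same integral and its inverse are used in
\cite[Theorem~2]{KAC} to classify the admissible functions $\psi$.

\begin{theorem}\label{thm:cont}
If $\varphi\in C^1(\RR^n)$ and a continuous $\psi:\RR\to\RR$ satisfy
\eqref{c1}--\eqref{c4}, then $\RE_\DD\cap S^u=\emptyset$.
\end{theorem}

\begin{proof}
Otherwise some trajectory gives a function $u(t)=\varphi(\xx(t))$ with
$\dot u\le\psi(u)$, $u(0)\le0$ and $b:=u(T)>0$. Let $p=\max(\psi,0)$, and
for $\varepsilon>0$ let
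$F_\varepsilon(s)=\int_0^s dr/(p(r)+\varepsilon)$. Then
\[
  \frac{d}{dt}F_\varepsilon(u)=\frac{\dot u}{p(u)+\varepsilon}\le1
  \qquad\text{and}\qquad F_\varepsilon(u(0))\le0,
\]
so $F_\varepsilon(b)\le T$. By monotone convergence,
$\int_0^b dr/p(r)\le T$, where $1/0=\infty$. Thus $\psi>0$ almost
everywhere on $[0,b]$, and by continuity $\psi=p$ on $[0,b]$.

It follows that $F(s)=\int_0^s dr/\psi(r)$ is finite, continuous and
strictly increasing on $[0,b]$. Let $\theta:[0,F(b)]\to[0,b]$ be its
continuous inverse. For $t<t'$, the quotient
$(\theta(t')-\theta(t))/(t'-t)$ is the reciprocal of the mean of $1/\psi$
over $[\theta(t),\theta(t')]$, so it lies between the minimum and the
maximum of $\psi$ on that interval. Letting either of $t,t'$ tend to the
other gives $\dot\theta=\psi(\theta)$ everywhere. But $\theta(0)=0$ and
$\theta(F(b))=b>0$, against \eqref{c4}.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

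We have shown the following.
\begin{itemize}
\item For $\varphi\in C^1$ and $\psi\in\FF$, and so for all the analytic
 data of \cite{DGXZ}, the soundness of \textbf{GBC} follows from
 $\psi(0)\le0$ and the single computation \eqref{key}.
\item Under the same regularity assumptions, this computation
 characterizes condition \eqref{c4} and yields the theorems on combined
 certificates and HSs.
\item For merely continuous $\psi$ satisfying \eqref{c4}, soundness
 follows from separation of variables, again without a comparison
 theorem.
\end{itemize}
The integrating factor solves the linear equation
$\dot w=-h(\varphi)\,w$, and $h$ is a polynomial whenever $\psi$ is. For
polynomial data, \textbf{GBC} certificates can therefore be checked by the
existing rule for Darboux inequalities \cite{PT20}, with cofactor
$h(\varphi)$.

\end{document}
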